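# Sharp bounds and a phase transition for risk contagion in financial networks with a Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk contagion in bank–asset networks is usually quantified by formulas in which the network is fixed and the tail level $\gamma$ tends to zero. We study networks of arbitrary size whose assets have a Gaussian copula. Our main result is a comparison inequality containing those of Slepian and Pitt. For two banks whose losses are nondecreasing functions of their asset losses, it says that if all copula correlations between the portfolios are at least $\rho\ge0$, then the copula of the banks dominates the Gaussian copula with parameter $\rho$. Together with a matching upper bound, this gives sharp bounds on CoVaR at all levels.

For factor copulas with Pareto margins of index $\alpha>1$, we also obtain a joint tail expansion that is uniform in the number of assets and the exposures, and a formula for the Extreme CoVaR Index of networks with finitely many growing sectors. These reveal a phase transition. If all correlations equal $\rho\in(0,1)$, two disjoint equally weighted portfolios of $n$ assets pass from asymptotic independence to complete tail dependence as $n$ passes the order $(\gamma\sqrt{\log(1/\gamma)})^{-(1-\rho)/(\alpha-1+\rho)}$.

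*AMS subject classifications:* Primary 60E15, 91G45; secondary 60F10, 60G70, 62H05.

*Keywords:* bipartite graph, CoVaR, Gaussian copula, heavy tails, risk contagion, supermodular order.

## 1. Introduction

Diversification protects a single bank, but it may make banks more likely to fail together [13, 25]. A natural setting for this question is a bipartite graph with $q$ banks on one side and $d$ assets on the other. The assets have losses $Z=(Z_1,\dots,Z_d)^\top$, a nonnegative matrix $A=(a_{kj})$ records the exposures, and the banks lose $X=AZ$. Following [1, 12], contagion is measured by

$$\mathrm{CoVaR}_{\gamma_1|\gamma_2}(X_1|X_2)=\inf\{x:\ \mathbb P(X_1>x\mid X_2>\mathrm{VaR}_{\gamma_2}(X_2))\le\gamma_1\},$$

where $\mathrm{VaR}_\gamma(Y)=\inf\{y:\mathbb P(Y>y)\le\gamma\}$.

Kley, Klüppelberg and Reinert [17] studied CoVaR in such networks under regular variation. Das and Fasen-Hartmann [6] treated asymptotically independent assets and introduced the Extreme CoVaR Index (ECI). For Pareto-tailed assets with a Gaussian copula and disjoint portfolios, they found $\mathrm{ECI}=(1+\rho^*)/(1-\rho^*)$, where $\rho^*$ is the largest correlation between the portfolios. In these results $d$ is fixed as $\gamma\downarrow0$. In practice, however, a bank may hold more than $1/\gamma$ assets. This raises two questions. What holds at a given level, whatever the size of the network? And how large can a network be before the fixed-size formulas fail?

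Theorem 3.1 answers the first question for a nondegenerate Gaussian copula and arbitrary monotone aggregation. It identifies exactly which Gaussian copulas bound the copula of the banks from below and from above. If the correlations between portfolios are nonnegative, aggregation never weakens the dependence of two banks below that of their least correlated pair of assets.

The theorem contains the inequalities of Slepian [23] and Pitt [22], which were first related in [15]. Earlier quantitative association inequalities bound covariances in terms of influences, up to constants [16, 24]. Closest to our lower bound is Muirhead [20, Proposition 2.2], who bounds the covariance of the thresholds of two increasing events from below by the smallest cross-covariance. That statement is integrated over all levels, whereas ours is sharp at each level.

For nonnegative comparison correlations, our upper bound is a variant of Borell's noise stability theorem [5] and its multivariate forms [14, 21]. The proof uses the functional of Mossel and Neeman [18] and the stochastic viewpoint of Eldan [10]. The new point is that monotonicity places the relevant gradient inside an $\ell^2$-ball and outside an open $\ell^1$-ball. These two constraints together reverse the sign of the drift.

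Section 4 answers the second question for factor copulas with Pareto margins of index $\alpha>1$. Theorem 4.2 shows that one extra term makes the first-order tail formula valid uniformly over networks of all sizes. It yields the phase transition described in the abstract. Theorem 4.5 gives the ECI of growing sector networks.

The competition between a factor and a single large loss was studied for one sum in an additive model with regularly varying factors in [9]. For a fixed number of conditionally independent summands, see [11]. Strong dependence between large disjoint credit portfolios was exhibited in [19]. Here the level and the size vary together.

The paper is structured as follows. Section 2 describes the model, Section 3 contains the comparison inequality, and Section 4 treats large networks. We conclude in Section 5. Proofs are given in the appendix.

### Notations

We write $\mathbb I_d=\{1,\dots,d\}$, $z_P=(z_j)_{j\in P}$ and $\mathbf 1=(1,\dots,1)^\top$. Vector inequalities are componentwise, and $|\cdot|$ is the Euclidean norm. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\overline\Phi$. For a correlation matrix $R$, $\Phi_R$ is the distribution function of $\mathcal N(0,R)$ and $C_R$ is its copula. In dimension two we write $C_r$. Finally, $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$.

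## 2. Monotone networks under a Gaussian copula

Throughout, $G\sim\mathcal N(0,\Sigma)$ for a positive definite correlation matrix $\Sigma=(\rho_{\ell j})$, and $Z_j=F_j^{\leftarrow}(\Phi(G_j))$ for distribution functions $F_j$.

**Definition 2.1.** Let $P_1,\dots,P_q\subseteq\mathbb I_d$ be nonempty, possibly overlapping sets, called portfolios. A *monotone network* is a vector $X$ with $X_k=h_k(G_{P_k})$, where each $h_k$ is real-valued, Borel and nondecreasing in every coordinate.

This covers $X=AZ$ for deterministic $A\ge0$ and any margins. It also covers tranches, default counts and all other nondecreasing functions of the asset losses. If $A$ is random and independent of $Z$, our results apply conditionally on $A$.

For $k\ne m$, let $r^-_{km}$ and $r^+_{km}$ be the minimum and maximum of $\mathrm{Corr}(c^\top G,\tilde c^\top G)$ over nonzero $c,\tilde c\ge0$ supported on $P_k$ and $P_m$, respectively. Put $\rho^-_{km}=\min\{\rho_{\ell j}:\ell\in P_k,\ j\in P_m\}$. Since $c^\top\Sigma\tilde c\ge\rho^-_{km}(\mathbf 1^\top c)(\mathbf 1^\top\tilde c)$ and $c^\top\Sigma c\le(\mathbf 1^\top c)^2$,

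$$r^-_{km}=\rho^-_{km}\qquad\text{whenever }\rho^-_{km}\ge0. \tag{2.1}$$

A function $\psi$ is *supermodular* if $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$. We write $Y\le_{\rm sm}Y'$ if $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for all bounded continuous supermodular $\psi$.

**Definition 2.2.** Consider two banks with continuous loss distributions, in a network that may depend on $\gamma$. Put

$$\chi(\gamma)=\mathbb P\big(X_1>\mathrm{VaR}_\gamma(X_1)\mid X_2>\mathrm{VaR}_\gamma(X_2)\big).$$

If $\chi(\gamma)=\gamma^{\beta+o(1)}$ as $\gamma\downarrow0$, we set $\mathrm{ECI}(X_1|X_2)=1/\beta$, with $1/0=\infty$.

For the fixed regularly varying networks of [6], this agrees with the index computed there.

## 3. Measuring CoVaR in networks of arbitrary size

Let $X^R$ denote a vector with the same margins as $X$ and with copula $C_R$.

**Theorem 3.1.** *Let $X$ be a monotone network, and let $R=(r_{km})$ be a positive definite $q\times q$ correlation matrix.*

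*(a) If $r_{km}\le r^-_{km}$ for all $k\neq m$, then $X^R\le_{\rm sm}X$. In particular, this holds if*

$$0\le r_{km}\le\rho_{\ell j}\qquad\text{for all }k\ne m,\ \ell\in P_k,\ j\in P_m.$$

*(b) If $r_{km}\ge r^+_{km}$ for all $k\ne m$, then $X\le_{\rm sm}X^R$.*

*(c) The conditions $r_{km}\le r^-_{km}$ and $r_{km}\ge r^+_{km}$ are necessary for the respective conclusions to hold for all monotone networks on the given portfolios.*

For two banks we drop the subscripts on $r^\pm$ and $\rho^-$.

**Corollary 3.2.** *Let $(X_1,X_2)$ be a monotone network and put $p_k=\mathbb P(X_k>x_k)$.*

*(a) For all $x_1,x_2$,*

$$C_{r^-}(p_1,p_2)\le\mathbb P(X_1>x_1,X_2>x_2)\le C_{r^+}(p_1,p_2).$$

*(b) Suppose $\rho^-,p_1,p_2\in(0,1)$. The lower bound is an equality if and only if the two events coincide almost surely with $\{G_\ell>u_1\}$ and $\{G_j>u_2\}$, for some $u_1,u_2$ and some $\ell\in P_1$, $j\in P_2$ with $\rho_{\ell j}=\rho^-$.*

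*(c) Suppose $X_2$ has a continuous distribution. For $\gamma_1,\gamma_2\in(0,1)$, let $\delta(r)$ solve $C_r(\delta(r),\gamma_2)=\gamma_1\gamma_2$. Then*

$$\mathrm{VaR}_{\delta(r^-)}(X_1)\le\mathrm{CoVaR}_{\gamma_1|\gamma_2}(X_1|X_2)\le\mathrm{VaR}_{\delta(r^+)}(X_1).$$

*Each bound is attained by a monotone network with the same portfolios and margins.*

**Remark 3.3.**

(a) With $P_k=\{k\}$, Theorem 3.1 is the supermodular form of Slepian's inequality. With $P_1=P_2=\mathbb I_d$, nonnegative correlations and $R$ the identity, it is Pitt's theorem.

(b) Under Theorem 3.1(a), the number of distressed banks $\sum_k 1\{X_k>x_k\}$ dominates in convex order the corresponding number under the copula $C_R$.

(c) Recall that $C_\rho(\gamma,\gamma)=\gamma^{2/(1+\rho)+o(1)}$. So if $\rho^-\ge\rho\in[0,1)$ along a family of networks, its ECI, when it exists, is at least $(1+\rho)/(1-\rho)$. This holds however fast the networks grow.

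(d) The Gaussian assumption matters. Take the Marshall–Olkin model $Z_j=\exp(\min(E_0,E_j))$, $j=1,2,3$, with independent standard exponential $E_j$. Any two assets exceed their $\mathrm{VaR}_\gamma$ together with probability $\gamma^{3/2}$. For $\min(Z_1,Z_2)$ and $Z_3$, this probability is only $\gamma^{5/3}$.

## 4. Risk contagion in large bipartite networks

For two disjoint portfolios of $n$ assets with all correlations equal to $\rho>0$, we have $r^-=\rho$ and $r^+=n\rho/(1+(n-1)\rho)$, which tends to $1$. We now determine where in this range a linear heavy-tailed network lies.

**Definition 4.1.** Fix $\alpha>1$, $\nu\in\mathbb N$ and $0<\rho_0\le\rho_1<1$. A *factor network* is $X=AZ$, where $A\ge0$ has row sums one and

$$Z_j=\overline\Phi(G_j)^{-1/\alpha},\qquad G_j=b_j^\top V+\sigma_j\varepsilon_j,\qquad |b_j|^2=1-\sigma_j^2\in[\rho_0,\rho_1].$$

Here $V\sim\mathcal N(0,I_\nu)$ and the standard normal $\varepsilon_j$ are independent, and $\sigma_j>0$. We call $M_k=\mathbb E[X_k|V]$ the *systematic loss* and $H_k=\sum_j a_{kj}^\alpha$ the *concentration* of bank $k$.

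### 4.1. Tail probabilities uniformly over all networks

**Theorem 4.2.** *Fix $q,\alpha,\nu,\rho_0,\rho_1$, and put $\pi_k(x)=\mathbb P(M_k>x)+H_kx^{-\alpha}$. For factor networks, as $\min_kx_k\to\infty$,*

$$\mathbb P(X_k>x_k\ \forall k)=\mathbb P(M_k>x_k\ \forall k)+\sum_{j=1}^d\min_k\Big(\frac{a_{kj}}{x_k}\Big)^\alpha+o\Big(\sum_{k=1}^q\pi_k(x_k)\Big),$$

*uniformly in $d$, $A$ and $b_1,\dots,b_d$. In particular, $\mathbb P(X_k>x)\sim\pi_k(x)$ uniformly.*

For a fixed network the first term is absorbed by the error, and the second is the familiar overlap term of [6, 17]. In a large network the first term can dominate, and it requires no overlap.

Consider the *equicorrelated* case $\nu=1$, $b_j=\sqrt\rho$. All banks then have the same systematic loss $M$. Define

$$\bar\alpha=\frac{\alpha-1+\rho}{\rho},\qquad \kappa_c=\frac{1-\rho}{\alpha-1+\rho},\qquad h_\gamma=\gamma\,\mathrm{VaR}_\gamma(M)^\alpha .$$

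**Corollary 4.3 (Phase transition).** *In the equicorrelated case, $h_\gamma\asymp(\gamma\sqrt{\log(1/\gamma)})^{1-\alpha/\bar\alpha}$ as $\gamma\downarrow0$. Let two banks hold disjoint portfolios, depending on $\gamma$, with $H_k/h_\gamma\to\tau_k\in[0,\infty]$. Let $\lambda_k\in[0,1]$ solve*

$$\lambda_k+\tau_k\lambda_k^{\alpha/\bar\alpha}=1,$$

*with $\lambda_k=0$ if $\tau_k=\infty$. Then $\chi(\gamma)\to\min(\lambda_1,\lambda_2)$. Moreover, if $\tau_1<\infty$ and $0<\upsilon<\lambda_2$, then*

$$\mathrm{CoVaR}_{\upsilon|\gamma}(X_1|X_2)\sim(\lambda_1/\upsilon)^{1/\bar\alpha}\,\mathrm{VaR}_\gamma(X_1).$$

**Remark 4.4.** For $n$ equal weights, $H_k=n^{1-\alpha}$. Put $n_\gamma=(\gamma\sqrt{\log(1/\gamma)})^{-\kappa_c}$. Then $\chi(\gamma)\to0$ if $n/n_\gamma\to0$, and $\chi(\gamma)\to1$ if $n/n_\gamma\to\infty$. The critical size can grow slowly. For $\alpha=3$ and $\rho=0.3$ we have $\kappa_c=7/23$, and $\gamma^{-\kappa_c}\approx8$ at $\gamma=0.001$.

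### 4.2. The Extreme CoVaR Index of a growing network

A *sector network* is a family of factor networks, indexed by $\gamma$, with the following properties.

1. There is a fixed number $N$ of sectors. Sector $i$ contains $\gamma^{-\kappa_i+o(1)}$ assets, where $\kappa_i>0$. They share fixed parameters $b_i,\sigma_i$.
2. Bank $k$ has the same exposure to each asset of sector $i$. It equals $\gamma^{w_{ki}+o(1)}$, or it is zero, in which case $w_{ki}=\infty$.
3. Some $v_0\in\mathbb R^\nu$ satisfies $b_i^\top v_0>0$ for all $i$.

For $v\in\mathbb R^\nu$, $z\in[0,\infty)^N$ and $y\in(0,\infty)^q$, define

$$\Psi_k(v,z)=\max_i\max_{0\le t\le z_i}\Big\{(\kappa_i-t^2)_++\frac{(b_i^\top v+\sigma_it)_+^2}{\alpha}-w_{ki}\Big\},$$

$$I(y)=\min\Big\{|v|^2+\sum_i(z_i^2-\kappa_i):\ z_i\ge\sqrt{\kappa_i}\ \forall i,\ \ \Psi_k(v,z)\ge y_k\ \forall k\Big\}.$$

Let $I_k$ be the corresponding function for bank $k$ alone.

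**Theorem 4.5.** *For a sector network the following hold as $\gamma\downarrow0$.*

*(a) $I$ is continuous, and $\mathbb P(X_k>\gamma^{-y_k}\ \forall k)=\gamma^{I(y)+o(1)}$ for $y\in(0,\infty)^q$.*

*(b) The equation $I_k(y)=1$ has a unique solution $y_k^*>0$, and $\mathrm{VaR}_\gamma(X_k)=\gamma^{-y_k^*+o(1)}$.*

*(c) For $q=2$, $\mathrm{ECI}(X_1|X_2)=1/(I(y_1^*,y_2^*)-1)$. If $\beta>0$ and $I(y,y_2^*)=1+\beta$ has exactly one solution $y>0$, then $\mathrm{CoVaR}_{\gamma^\beta|\gamma}(X_1|X_2)=\gamma^{-y+o(1)}$.*

**Proposition 4.6.** *In the equicorrelated case with $\alpha\ge1+\rho$, let two banks hold disjoint equally weighted portfolios of $\gamma^{-\kappa+o(1)}$ assets each. If $0<\kappa<\kappa_c$, then*

$$\mathrm{ECI}(X_1|X_2)=\max\Big\{\frac{1+\rho}{1-\rho-2\rho\kappa},\ \frac{\alpha\rho}{(\alpha-1)(1-\rho)(1-\kappa/\kappa_c)}\Big\}.$$

*If $\kappa\ge\kappa_c$, then $\mathrm{ECI}(X_1|X_2)=\infty$.*

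**Remark 4.7.** The value $(1+\rho)/(1-\rho)$ of [6] is the limit as $\kappa\downarrow0$, and it is strictly too small for every $\kappa>0$. The first expression in the maximum corresponds to one large asset loss in each bank. The second corresponds to a regime where a bank typically fails through one asset, but the two fail together through the factor.

## 5. Conclusion

For assets with a Gaussian copula we have shown two things.

(i) If the correlations between two portfolios are nonnegative, the smallest of them gives a sharp lower bound on contagion, at every level and under every monotone aggregation.

(ii) In the equicorrelated Pareto model with finite mean, diversification alone leads to complete tail dependence, at a portfolio size polynomial in $1/\gamma$.

Theorem 4.5 gives exponents only, and the corresponding constants remain to be found. We have also not treated growing networks with $\alpha\le1$ or with an unbounded number of factors.

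## Appendix A: Proofs of Section 3

Let $U\subseteq\mathbb R^d$ be an increasing Borel set that depends only on the coordinates in $P$, with $0<\mathbb P(G\in U)<1$. For $0\le t<1$ and $z\in\mathbb R^d$, define the smooth functions

$$s_U(t,z)=\Phi^{-1}\big(\mathbb P(z+\sqrt{1-t}\,G\in U)\big),\qquad c_U(t,z)=\sqrt{1-t}\,\nabla_zs_U(t,z).$$

**Lemma A.1.** *The vector $c=c_U(t,z)$ is nonnegative, is supported on $P$, and satisfies*

$$c^\top\Sigma c\le1\le\mathbf 1^\top c. \tag{A.1}$$

*If $c^\top\Sigma c=1$ at $(t,z)=(0,0)$, then $\{G\in U\}=\{c^\top G>u\}$ almost surely for some $u$.*

*Proof.* The sign and support of $c$ are clear. Replacing $U$ by $(U-z)/\sqrt{1-t}$, we may assume $(t,z)=(0,0)$. Write $s=s_U(0,0)$.

The Gaussian isoperimetric inequality [4] states that the $\epsilon$-neighbourhood of a set of standard Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+\epsilon)$. The rows of $\Sigma^{1/2}$ are unit vectors and $U$ is increasing. Hence the $\epsilon$-neighbourhood of $\{\xi:\Sigma^{1/2}\xi\in U\}$ lies in $\{\xi:\Sigma^{1/2}\xi+\epsilon\mathbf 1\in U\}$. So $s_U(0,\epsilon\mathbf 1)\ge s+\epsilon$, which gives $\mathbf 1^\top c\ge1$.

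The other inequality is the reverse isoperimetric bound of [2], and we recall its proof. Differentiating the Gaussian density gives $\varphi(s)\Sigma c=\mathbb E[G;G\in U]$. The variable $Y=c^\top G/\sqrt{c^\top\Sigma c}$ is standard normal, so

$$\varphi(s)\sqrt{c^\top\Sigma c}=\mathbb E[Y;G\in U]\le\mathbb E[Y;Y>-s]=\varphi(s).$$

The inequality holds because the two events have the same probability. It is strict unless they coincide almost surely. ∎

Let $(B_t)$ be a Brownian motion with covariance $\Sigma$ and $B_1=G$. For sets $U_1,\dots,U_q$ as above, put $S_k(t)=s_{U_k}(t,B_t)$, $c_k=c_{U_k}(t,B_t)$ and $n_k=c_k^\top\Sigma c_k$.

**Lemma A.2.** *On $[0,T]$ with $T<1$, the process $\Phi_R(S(t))$ is a martingale plus the time integral of*

$$\frac1{1-t}\sum_{k<m}\partial_k\partial_m\Phi_R(S(t))\,D_{km},\qquad D_{km}=c_k^\top\Sigma c_m-\frac{r_{km}}2(n_k+n_m).$$

*If each $U_k$ depends only on $P_k$, then $D_{km}\ge0$ when $r_{km}\le r_{km}^-$, and $D_{km}\le0$ when $r_{km}\ge r^+_{km}$.*

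*Proof.* The process $\Phi(S_k(t))=\mathbb P(G\in U_k\mid B_t)$ is a martingale. Itô's formula gives

$$dS_k=\frac{c_k^\top dB_t}{\sqrt{1-t}}+\frac{S_kn_k}{2(1-t)}\,dt.$$

For $W\sim\mathcal N(0,R)$,

$$\partial_k\Phi_R(s)=\varphi(s_k)\,\mathbb P(W_m-r_{km}W_k\le s_m-r_{km}s_k\ \ \forall m\ne k).$$

Differentiating in $s_k$ yields $(\partial_k^2+s_k\partial_k)\Phi_R=-\sum_{m\ne k}r_{km}\partial_k\partial_m\Phi_R$. A second application of Itô's formula now gives the stated drift. All integrands are bounded on $[0,T]$ by (A.1).

Write $r=r_{km}$ and suppose $r\le r^-_{km}$. If $r\le0$, then

$$c_k^\top\Sigma c_m\ge r\sqrt{n_kn_m}\ge \tfrac r2(n_k+n_m).$$

If $r>0$, then $\rho_{\ell j}\ge r$ on $P_k\times P_m$, and both halves of (A.1) give

$$c_k^\top\Sigma c_m\ge r(\mathbf 1^\top c_k)(\mathbf 1^\top c_m)\ge r\ge\tfrac r2(n_k+n_m). \tag{A.2}$$

Now suppose $r\ge r^+_{km}$. The first chain holds with reversed inequalities if $r\ge0$, and the second holds with reversed inequalities if $r<0$. ∎

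**Proof of Theorem 3.1.** (a) *Step 1.* Suppose each $X_k$ takes finitely many values. After relabelling, these are $0,\dots,L_k$, each with positive probability. Write $\{X_k\ge i\}=\{G\in U_{ki}\}$, and put $S_{ki}(t)=s_{U_{ki}}(t,B_t)$ for $1\le i\le L_k$. Nondegenerate Gaussian laws are equivalent, so $S_{ki}(t)$ is strictly decreasing in $i$.

On the finite grid, expand a supermodular $\psi$ as

$$\psi(x)=\sum_{\boldsymbol i}\psi_{\boldsymbol i}\prod_k1\{x_k\ge i_k\},$$

with real coefficients $\psi_{\boldsymbol i}$. With the convention $s_{k0}=\infty$, define

$$J(s)=\sum_{\boldsymbol i}\psi_{\boldsymbol i}\,\mathbb P(W_k\le s_{ki_k}\ \forall k).$$

Apply Lemma A.2 to each term, using the relevant principal submatrix of $R$. The drift of $J(S(t))$ is then

$$\frac1{1-t}\sum_{k<m}\sum_{i,j}\frac{\partial^2J}{\partial s_{ki}\,\partial s_{mj}}(S(t))\,D_{ki,mj},$$

where $D_{ki,mj}\ge0$ is the quantity of Lemma A.2 for the sets $U_{ki}$ and $U_{mj}$.

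If $s_{ki}$ is strictly decreasing in $i$, then $J(s)=\mathbb E\psi(N_1,\dots,N_q)$ with $N_k=\#\{i\ge1:W_k\le s_{ki}\}$. Raising $s_{ki}$ can only raise $N_k$, and leaves the other coordinates unchanged. By supermodularity, the mixed derivatives above are therefore nonnegative. Hence $\mathbb EJ(S(T))\ge J(S(0))$.

At $s=S(0)$, the variable $N_k$ is a nondecreasing function of $-W_k$ with the law of $X_k$. Thus $J(S(0))=\mathbb E\psi(X^R)$. As $T\uparrow1$, martingale convergence gives $\Phi(S_{ki}(T))\to1\{X_k\ge i\}$ almost surely. Copulas are continuous, so $J(S(T))\to\psi(X)$ boundedly. This proves $\mathbb E\psi(X)\ge\mathbb E\psi(X^R)$.

*Step 2.* In general, take nondecreasing finite-valued step functions $\theta_n$ converging pointwise to the identity. Apply Step 1 to $(\theta_n(X_k))_k$, whose comparison vector is $(\theta_n(X^R_k))_k$, and use bounded convergence. The special case in (a) follows from (2.1).

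(b) The same proof applies with $D_{ki,mj}\le0$.

(c) Take $X_k=c^\top G$ and $X_m=\tilde c^\top G$ with correlation $r^-_{km}$ or $r^+_{km}$. Testing against products of truncated coordinates shows that the supermodular order implies the order of the covariances. ∎

**Proof of Corollary 3.2.** (a) Apply Theorem 3.1 to the two indicators. Positive definiteness of $\Sigma$ gives $r^->-1$. If $r^+=1$, the upper bound is trivial. If $r^-=1$, both portfolios consist of the same single asset and the events are nested.

(b) Sufficiency is clear. Conversely, the drift in Lemma A.2 is a nonnegative continuous function of $(t,B_t)$, and $\partial_1\partial_2\Phi_R>0$. Equality therefore forces $D_{12}=0$ at $(0,0)$. Then (A.2) gives $n_k=\mathbf 1^\top c_k=1$ for $k=1,2$, and $c_1^\top\Sigma c_2=\rho^-$. The off-diagonal entries of $\Sigma$ are below one, so each $c_k$ is a coordinate vector. The last claim of Lemma A.1 finishes the proof.

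(c) Apply (a) with $p_2=\gamma_2$, and note that $C_r(p,\gamma_2)\le\gamma_1\gamma_2$ if and only if $p\le\delta(r)$. The bounds are attained by nondecreasing transforms of the linear forms that realize $r^\pm$. ∎

## Appendix B: Proofs of Section 4

Until the end of the proof of Theorem 4.2, constants $C$ depend only on $\alpha,\nu,\rho_0,\rho_1$. All $o(\cdot)$ terms, and all thresholds for "large $x$", are uniform over factor networks.

Put $\zeta=\overline\Phi^{-1/\alpha}$ and $m_\sigma(t)=\mathbb E\zeta(t+\sigma\varepsilon)$, where $\varepsilon$ is standard normal. Mills' ratio gives $\zeta(g)\asymp(1+g_+)^{1/\alpha}e^{g_+^2/(2\alpha)}$. Completing the square shows that, for $f\ge0$,

$$\mathbb E\big[f(t+\sigma\varepsilon)e^{(t+\sigma\varepsilon)^2/(2\alpha)}\big]=\sqrt{a}\;e^{t^2/(2(\alpha-\sigma^2))}\,\mathbb Ef\big(at+\sigma\sqrt a\,\varepsilon\big),\qquad a=\frac{\alpha}{\alpha-\sigma^2}. \tag{B.1}$$

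Consequently, uniformly in $\sigma\in(0,1)$ and $t\in\mathbb R$,

$$m_\sigma(t)\asymp(1+t_+)^{1/\alpha}e^{t_+^2/(2(\alpha-\sigma^2))}. \tag{B.2}$$

For fixed $\sigma$, the ratio of the two sides converges as $t\to\infty$, by dominated convergence.

We first consider one bank and drop the index $k$. Write $M(v)=\sum_ja_jm_{\sigma_j}(b_j^\top v)$, so that $M=M(V)$, and put $p(x)=\mathbb P(M>x)$.

**Lemma B.1.** *For large $x$:*

*(a) $p(x)\ge x^{-C}$;*

*(b) $p(x/s)\le s^Cp(x)$ for all $s\ge1$;*

*(c) $\mathbb E[M;M>x]\le Cx\,p(x)$.*

*Proof.* (a) Each $b_j$ has a coordinate of modulus at least $\sqrt{\rho_0/\nu}$. So for some signed coordinate vector $\omega$, the assets with $b_j^\top\omega\ge\sqrt{\rho_0/\nu}$ have total weight at least $1/(2\nu)$. By (B.2), $M>x$ on the unit ball centred at $K\sqrt{\log x}\,\omega$, for a large constant $K$. This ball has Gaussian measure at least $x^{-C}$.

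(b) For $s>\sqrt x$, use (a). Otherwise put $y=x/s$, $D=\{v:M(v)>y\}$ and $\lambda=1+2\log s/\log y\le3$.

Since $\zeta$ is log-convex, so is $M(\cdot)$. Moreover $M(0)\le C\le\sqrt y$. For $v\in D$ it follows that

$$\log M(\lambda v)>\log y+(\lambda-1)\big(\log y-\log M(0)\big)\ge\log x.$$

A change of variables and Jensen's inequality give

$$p(x)\ge\mathbb P(V\in\lambda D)\ge p(y)\exp\Big(-\frac{\lambda^2-1}2\,\mathbb E\big[|V|^2\mid V\in D\big]\Big).$$

By Jensen's inequality and (a), the conditional expectation is at most $4\log(\mathbb Ee^{|V|^2/4}/p(y))\le C\log y$. Since $\lambda^2-1\le8\log s/\log y$, (b) follows.

(c) Fix a unit vector $\omega$. By convexity, $\{t\ge0:M(t\omega)>x\}$ is either empty or a half-line $(t_0,\infty)$. In the second case $M(t_0\omega)=x$, and $t_0\ge1$ for large $x$. Since $|b_j|^2/(\alpha-\sigma_j^2)\le1/\alpha$, (B.2) gives

$$M(t\omega)\le Cx\,(t/t_0)\,e^{(t^2-t_0^2)/(2\alpha)},\qquad t\ge t_0.$$

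As $\alpha>1$,

$$\int_{t_0}^\infty M(t\omega)t^{\nu-1}e^{-t^2/2}dt\le Cx\,t_0^{\nu-2}e^{-t_0^2/2}\le Cx\int_{t_0}^\infty t^{\nu-1}e^{-t^2/2}dt.$$

Integrate over $\omega$. ∎

Put $Y_j=a_jZ_j/x$, $\mu=M/x$, $T=Hx^{-\alpha}$ and $\pi=p(x)+T$. For fixed $\theta\in(0,1]$, let

$$\eta=\sum_j\mathbb E[Y_j;Y_j>\theta\mid V].$$

Then $\eta\le\mu$, and $\mathbb E\eta=\frac\alpha{\alpha-1}\theta^{1-\alpha}T$ for $x\ge1/\theta$. The next lemma separates large asset losses from rare factor events.

**Lemma B.2.** *As $x\to\infty$, $\mathbb E[\xi\eta]=o(\mathbb E\xi+\pi)$, uniformly over $V$-measurable $\xi$ with values in $[0,1]$.*

*Proof.* Discard assets with $a_j=0$. Define $u_j$ by $\zeta(u_j)=\theta x/a_j$, so that $u_j\to\infty$ uniformly. Put

$$c=\frac{(\alpha-1)(1-\rho_1)}{2\alpha},\qquad E_j=\{b_j^\top V\le(|b_j|^2+c)u_j\}.$$

On $E_j$, the number $t=b_j^\top V$ satisfies $\alpha t/(\alpha-\sigma_j^2)\le(1-c)u_j$. If $t\ge0$, then (B.1) and (B.2) give

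$$\mathbb E[Z_j;G_j>u_j\mid V]\le C\,m_{\sigma_j}(t)\,\mathbb E\big[1+|\varepsilon|;\ \varepsilon>u_j/C\big]=o(1)\,m_{\sigma_j}(t).$$

The final bound also holds for $t<0$, because the left side increases in $t$ and $m_{\sigma_j}\ge1$.

Next, write $b_j^\top V=|b_j|^2G_j+N_j$, where $N_j$ is centred normal, independent of $G_j$, with variance at most one. Outside $E_j$, either $G_j>(1+c/2)u_j$ or $N_j>cu_j/2$. Since $\mathbb E[Z_j;G_j>u]=\frac\alpha{\alpha-1}\overline\Phi(u)^{1-1/\alpha}$, we get

$$\mathbb E[Z_j;G_j>u_j,E_j^c]=o(1)\,\mathbb E[Z_j;G_j>u_j].$$

Summing over $j$ gives $\eta\le o(1)\mu+\eta'$, where $\eta'\ge0$ and $\mathbb E\eta'=o(T)$. Finally, $\mathbb E[\xi\mu]\le\mathbb E\xi+Cp(x)$ by Lemma B.1(c). ∎

**Proof of Theorem 4.2.** *Step 1.* Put $Y^*=\max_jY_j$. We show that

$$\Delta=\{X>x\}\,\triangle\,\big(\{\mu>1\}\cup\{Y^*>1\}\big)\quad\text{satisfies}\quad\mathbb P(\Delta)=o(\pi). \tag{B.3}$$

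Fix $0<\theta<\delta<1/4$. Put $\delta_1=\delta/(2e)$, $K=\#\{j:Y_j>\theta\}$ and $S=\sum_jY_j1\{Y_j\le\theta\}$. Given $V$, the $Y_j$ are independent and $\mathbb E[K|V]\le\eta/\theta$. Lemmas B.1(b) and B.2 give

$$\begin{aligned}
\mathbb P(K\ge2)&\le\mathbb E[\min(1,\eta/\theta)\,\eta/\theta]=o(\pi),\\
\mathbb P(K\ge1,\ \mu>\delta_1)&\le\mathbb E[\eta;\mu>\delta_1]/\theta=o(\pi),\\
\mathbb P(\eta>\delta)&\le\mathbb E[\eta;\mu>\delta]/\delta=o(\pi).
\end{aligned}$$

We discard these three events.

*Case $\mu\le\delta_1$.* Here $\Delta$ requires $1-\delta<Y^*\le1$ or $S>\delta$. The first event has probability at most $C\delta T$. For the second, Chernoff's bound gives $\mathbb P(S>\delta|V)\le(e\mu/\delta)^{\delta/\theta}$. Split according to $\delta_12^{-i}<\mu\le\delta_12^{1-i}$, $i\ge1$, and use Lemma B.1(b). This gives

$$\mathbb P(S>\delta,\ \mu\le\delta_1)\le\delta_1^{-C}p(x)\sum_{i\ge1}2^{-i(\delta/\theta-C)}.$$

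*Case $\mu>\delta_1$.* Here $K=0$, so $X/x=S$ and $Y^*\le1$. By Lemma B.1(b), $\mathbb P(|\mu-1|\le2\delta)\le C\delta p(x)$. Given $V$, the sum $S$ has mean $\mu-\eta\in[\mu-\delta,\mu]$ and variance at most $\theta\mu$. If $|\mu-1|>2\delta$, then $\Delta$ requires $S$ to deviate from this mean by at least $|\mu-1|/2$. By Chebyshev's inequality, this has conditional probability at most $2\theta/\delta^2$. It therefore contributes at most $2\theta\delta^{-2}\delta_1^{-C}p(x)$.

Divide by $\pi$ and let $x\to\infty$, then $\theta\downarrow0$, then $\delta\downarrow0$. This proves (B.3).

*Step 2.* Now let $\pi=\sum_k\pi_k(x_k)$. Let $\overline K$ count the assets with $a_{kj}Z_j>x_k$ for some $k$, and let $\widehat K$ count those for which this holds for all $k$. Put $\Lambda=\mathbb E[\overline K|V]$. Then $\mathbb E\Lambda\le\pi$ and $\Lambda\le\sum_k\eta_k$, where $\eta_k$ is defined for bank $k$ with $\theta=1$. Lemma B.2 gives

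$$\mathbb E[\overline K;\overline K\ge2]\le\mathbb E[\min(1,\Lambda)\Lambda]=o(\pi),\qquad\mathbb P(\overline K\ge1,\ M_k>x_k\text{ for some }k)=o(\pi).$$

Together with (B.3), this shows that outside an event of probability $o(\pi)$, the event $\{X_k>x_k\ \forall k\}$ is the disjoint union of $\{M_k>x_k\ \forall k\}$ and $\{\widehat K\ge1\}$. Finally,

$$0\le\mathbb E\widehat K-\mathbb P(\widehat K\ge1)\le\mathbb E[\overline K;\overline K\ge2],\qquad\mathbb E\widehat K=\sum_j\min_k(a_{kj}/x_k)^\alpha.\qquad∎$$

**Proof of Corollary 4.3.** Let $x_\gamma=\mathrm{VaR}_\gamma(M)=m_{\sqrt{1-\rho}}\big(\sqrt\rho\,\overline\Phi^{-1}(\gamma)\big)$. By (B.2), the sentence following it, and Mills' ratio,

$$x_\gamma\sim\text{const}\cdot\gamma^{-1/\bar\alpha}(\log(1/\gamma))^{(1/\alpha-1/\bar\alpha)/2}.$$

This gives the order of $h_\gamma$. It also shows that $p$ is regularly varying with index $-\bar\alpha$.

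Put $x_k=\mathrm{VaR}_\gamma(X_k)$. It tends to infinity by Theorem 4.2 and Lemma B.1(a). Since $\mathbb P(X_k>x_k)=\gamma$, Theorem 4.2 gives

$$\frac{p(x_k)}\gamma+\frac{H_k}{h_\gamma}\Big(\frac{x_\gamma}{x_k}\Big)^\alpha\to1.$$

If $p(x_k)/\gamma\to l$ along a subsequence, then $x_\gamma/x_k\to l^{1/\bar\alpha}$, and the display forces $l=\lambda_k$. The overlap term in Theorem 4.2 vanishes, so $\chi(\gamma)\to\min(\lambda_1,\lambda_2)$.

If $\tau_1<\infty$, then $\pi_1(yx_\gamma)=O(\gamma)$ for each $y>0$. Hence

$$\mathbb P(X_1>yx_\gamma\mid X_2>x_2)\to\min(y^{-\bar\alpha},\lambda_2).$$

Inverting at $\upsilon<\lambda_2$ gives $\mathrm{CoVaR}_{\upsilon|\gamma}(X_1|X_2)\sim\upsilon^{-1/\bar\alpha}x_\gamma$, and $x_\gamma\sim\lambda_1^{1/\bar\alpha}x_1$. ∎

**Proof of Theorem 4.5.** *Step 1.* Put $L=\log(1/\gamma)$ and $v^\gamma=V/\sqrt{2L}$. Let $z_i^\gamma$ be the positive part of the largest $\varepsilon_j/\sqrt{2L}$ in sector $i$. For $t\ge0$,

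$$\mathbb P(z_i^\gamma>t)=\gamma^{(t^2-\kappa_i)_++o(1)}.$$

For $t<\sqrt{\kappa_i}$, the probability $\mathbb P(z_i^\gamma\le t)$ is smaller than every power of $\gamma$. By independence, $(v^\gamma,z^\gamma)$ satisfies a large deviation principle with speed $L$. Its good rate function is $|v|^2+\sum_i(z_i^2-\kappa_i)$ if all $z_i\ge\sqrt{\kappa_i}$, and is infinite otherwise.

*Step 2.* We count assets by level, as in the random energy model [3, 8]. Fix $K,\delta>0$. Let $N_i(t)$ be the number of assets in sector $i$ with $\varepsilon_j\ge t\sqrt{2L}$. It is binomial with mean $\gamma^{t^2-\kappa_i+o(1)}$. By Chernoff's bounds, outside an event of probability smaller than every power of $\gamma$, all $t\in\delta\mathbb Z\cap[0,K]$ satisfy

$$N_i(t)\le\gamma^{-(\kappa_i-t^2)_+-\delta},\qquad\text{and}\qquad N_i(t)\ge\gamma^{-(\kappa_i-t^2)+\delta}\ \text{ if }t^2<\kappa_i.$$

Also $\zeta(g\sqrt{2L})=\gamma^{-g_+^2/\alpha+o(1)}$, locally uniformly in $g$.

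Suppose in addition that $|v^\gamma|\le K$ and $z_i^\gamma\le K$ for all $i$. To bound $X_k$ from above, sum over the cells of the grid, placing assets with $\varepsilon_j<0$ at level zero. To bound it from below, take a maximizer $(i,t)$ in $\Psi_k(v^\gamma,z^\gamma)$. If $t^2<\kappa_i$, use the count at the largest grid point not exceeding $t$. Otherwise use the largest asset of sector $i$. Together these bounds give

$$|L^{-1}\log X_k-\Psi_k(v^\gamma,z^\gamma)|\le C_K\delta+o(1).$$

The restriction involving $K$ fails with probability at most $\gamma^{K^2-\max_i\kappa_i+o(1)}$. As $K$ and $\delta$ are arbitrary, $(L^{-1}\log X_k)_k$ and $(\Psi_k(v^\gamma,z^\gamma))_k$ are exponentially equivalent. Each $\Psi_k$ is continuous. By [7, Theorems 4.2.1 and 4.2.13], the first vector satisfies the large deviation principle obtained from Step 1 by contraction.

*Step 3.* The row sums give $\max_i(\kappa_i-w_{ki})=0$. If $\Psi_k(v,z)>0$, a maximizing term therefore has $b_i^\top v+\sigma_it>0$. Hence $\Psi_k(v+\epsilon v_0,z)>\Psi_k(v,z)$ for every $\epsilon>0$.

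It follows that the open and closed orthants above $y$ have the same rate, and that $I$ is upper semicontinuous. It is finite because $\Psi_k\to\infty$ in the direction $v_0$. It is lower semicontinuous because the rate function has compact level sets. This proves (a).

The only point of zero cost is $v=0$, $z_i=\sqrt{\kappa_i}$. There $\Psi_k=0$, because $\sigma_i^2<\alpha$. So $I_k(y)>0$ for $y>0$. Moving a minimizer slightly towards this point strictly lowers the cost and changes $\Psi_k$ arbitrarily little. Thus $I_k$ is strictly increasing. Taking $v=\epsilon v_0$ shows $I_k(0+)=0$, and compactness of level sets shows $I_k(y)\to\infty$. Now (b) follows from (a) for a single bank. Part (c) follows from (a) and (b), by continuity and monotonicity of $I$. ∎

**Proof of Proposition 4.6.** Each bank holds one sector, with $w_{kk}=\kappa$. Put $\sigma^2=1-\rho$. Then $\Psi_k\ge y$ if and only if some $t\in[0,z_k]$ satisfies

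$$(\sqrt\rho\,v+\sigma t)_+^2/\alpha-\min(t^2,\kappa)\ge y.$$

We compute the least cost for $l\in\{1,2\}$ banks to reach $y>0$. Put $u=\sqrt{\alpha(y+\kappa)}$ and $g_l=l\rho+\sigma^2$. By assumption $g_l\le\alpha$ and $\bar\alpha\ge l$.

Suppose some bank uses $t^2\le\kappa$. The Cauchy–Schwarz inequality gives $(\sqrt\rho\,v+\sigma t)^2\le\alpha(v^2/\bar\alpha+t^2)$, so the cost is at least $v^2\ge\bar\alpha y$. This value is attained for all banks at once if $\kappa\ge\sigma^2y/(\rho\bar\alpha)$.

Otherwise $\sqrt\rho\,v+\sigma z_k\ge u$ for each of the $l$ banks. Summing and applying the Cauchy–Schwarz inequality shows that the cost is at least

$$J_l=lu^2/g_l-l\kappa.$$

This value is attained at $v=l\sqrt\rho\,u/g_l$ and $z_k=\sigma u/g_l$, provided $z_k^2\ge\kappa$.

Direct calculation gives

$$\bar\alpha y-J_l=\frac{(\alpha-g_l)(\sigma^2y-l\rho\kappa)}{\rho g_l}.$$

If $l\rho\kappa\le\sigma^2y$, then $J_l\le\bar\alpha y$ and $z_k^2\ge\alpha\kappa/g_l\ge\kappa$. If $l\rho\kappa>\sigma^2y$, then $\bar\alpha y\le J_l$ and $\kappa\ge\sigma^2y/(\rho\bar\alpha)$. In both cases the least cost is $\min(\bar\alpha y,J_l)$.

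With $l=1$ we obtain $y^*=\max\{1/\bar\alpha,\ (1+\kappa)/\alpha-\kappa\}$. The second entry is the larger exactly when $\kappa<\kappa_c$. For $\kappa\ge\kappa_c$ we get $1\le I(y^*,y^*)\le\bar\alpha y^*=1$. For $\kappa<\kappa_c$ we have $u^2=1+\kappa$ at $y=y^*$, and therefore

$$I(y^*,y^*)-1=\min\Big\{\frac{1-\rho-2\rho\kappa}{1+\rho},\ \frac{(\alpha-1)(1-\rho)}{\alpha\rho}\Big(1-\frac\kappa{\kappa_c}\Big)\Big\}.$$

Theorem 4.5(c) gives the statement. ∎
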